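# On the Limits of Disparity Reversal in Machine-Assisted Decisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gillis, McLaughlin, and Spiess show that a biased Bayesian decision-maker can treat two groups more equally when her algorithmic assistant uses group membership. Their assistant reports raw cell averages, and they leave regularized learners open. We determine how far this reversal extends in their model, with balanced training data and one prediction per decision. To every learner with a free intercept for each group and convergent predictions, we attach a number $\Gamma\in[0,\infty]$. For every bias $\delta>0$ and every $\gamma<\Gamma$, we construct a belief with bias exactly $\delta$ under which, with positive prior probability, two identical groups receive large-sample decisions whose average disparity exceeds $\gamma$. Group-blind averages would leave it at $\delta$. The bound is exact for learners that apply one continuous rule to each group's cell averages. Up to additive constants, only averages over a fixed partition have $\Gamma=0$. Soft-thresholding at a fixed level $\lambda$ has $\Gamma=2\lambda$. Every fixed linear learner that is not a partition average has $\Gamma=\infty$. Failure also occurs under the Normal prior of the original example: the reversal of expected disparities survives averaging two fixed trees, but can fail with three.

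## 1 Introduction

One argument for giving a prediction algorithm access to protected characteristics concerns the person who reads its output. If she overestimates the difference between two groups, a group-blind prediction leaves her mistake in place, while a group-aware prediction can correct it. In this article, we ask for which algorithms this argument is valid.

Gillis, McLaughlin, and Spiess (2021), henceforth GMS, prove such a *disparity reversal* in large samples. Their theorem allows very general beliefs but only one group-aware algorithm, which reports the average label among training instances with the same features and group. Practical algorithms share information across instances. GMS name this case as an important extension (their Section 7.5).

Sharing information changes what a prediction means. The number shown for one instance now also reflects other instances, and a rational reader tries to remove their contribution. Since she sees one prediction at a time, she may explain each prediction in a different way. Her adjustments can then favor one group throughout, even when the groups are identical and the algorithm treats them identically.

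Our main result measures how large this effect can be. We sort instances into *leaves*, within which the learner's limiting predictions always move together. We let $\Gamma$ be the range of the learner's mean error on a leaf, averaged over the population. For any learner with free group intercepts and convergent predictions, the worst-case average disparity of the assisted decisions is at least $\Gamma$, however small the initial bias. This lower bound assumes neither linearity nor continuity. We prove a matching upper bound for learners that apply the same continuous rule to each group's cell averages. For these learners and identical groups, the reversal is guaranteed when the bias exceeds $\Gamma$ and can fail when the bias is below $\Gamma$.

It follows that, within our class, a reversal guarantee for average disparities at all bias levels forces the learner to converge to an average over a fixed partition, up to constants. The cell-by-cell guarantee of GMS forces their own cell averages. Least squares with a group dummy, and ridge regression or forests with fixed smoothing, admit no finite bound unless they reduce to partition averages.

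The closest work beyond GMS is Nyberg et al. (2026), whose simulations show that a regression prediction can harm a Bayesian user, and Bergemann, Heumann, and Morris (2015), who study overreaction to confounded Normal signals. We discuss both in Section 7.

Section 2 sets up the model and Section 3 works through an example. Section 4 states the main results. Sections 5 and 6 discuss implications and scope, Section 7 reviews the literature, and Section 8 concludes. Proofs are in the appendix.

## 2 Setup

We use the model of GMS with a balanced design. Features $X$ are uniform on a set $\mathcal X$ of $m$ points, and the group $G$ is uniform on $\{0,1\}$ and independent of $X$. A *cell* is a pair $(x,g)$, and a *table* is a real function on cells. Labels are $Y\mid X=x,G=g\sim\mathcal N(\mu(x,g),\sigma^2)$, with an unknown table $\mu$ and known $\sigma^2>0$.

The training data contain $n$ independent labels per cell, with cell averages $\bar Y(x,g)$. We write $\mathrm P_\mu$ and $\mathrm E_\mu$ for probabilities and expectations over training. For a table $y$, we write $y_g=y(\cdot,g)$.

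A *learner* turns the training data into a table $\hat f_+$ of predictions. It may depend on $n$ and use independent randomization. We make two assumptions about it.

**Assumption 1 (Free group intercepts).** Adding a constant to all training labels of one group adds that constant to this group's predictions and leaves the other group's predictions unchanged.

**Assumption 2 (Convergent predictions).** For every $\mu$ there is a table $F(\mu)$ such that $\hat f_+\to F(\mu)$ in $\mathrm P_\mu$-probability as $n\to\infty$.

Assumption 1 says that the learner makes full use of group membership. It holds for penalized least squares with unpenalized group intercepts. It also holds for any method that centers labels at their group means before fitting and adds the means back afterwards. Assumption 2 does not require $F(\mu)=\mu$.

The decision-maker knows the learner and has a prior $\pi$ over $\mu$ with finite first moments. As in GMS, she sees only the prediction for the instance at hand and minimizes expected squared error. With the group-blind average $\hat f_-(x)=(\bar Y(x,0)+\bar Y(x,1))/2$, her three decision rules are

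$$d_0(x,g)=\mathrm E_\pi[\mu(x,g)],\quad \hat d_-(x,g)=\mathrm E_\pi[\mu(x,g)\mid\hat f_-(x)],\quad \hat d_+(x,g)=\mathrm E_\pi[\mu(x,g)\mid\hat f_+(x,g)].$$

The disparity, average disparity, and risk of a table $d$ are

$$\Delta_d(x)=d(x,1)-d(x,0),\qquad \bar\Delta_d=\frac1m\sum_x\Delta_d(x),\qquad \bar r_d=\sigma^2+\frac1{2m}\sum_{x,g}\big(d(x,g)-\mu(x,g)\big)^2 .$$

Let $\bar\mu=(\mu_0+\mu_1)/2$. Following GMS, a belief is *$\delta$-disparate* if $\mathrm E_\pi[\Delta_\mu(x)\mid\bar\mu(x)]\ge\delta$ for every $x$. Since $\hat f_-$ equals $\bar\mu$ plus independent noise, such a belief gives $\Delta_{\hat d_-}(x)\ge\delta$.

The beliefs we construct have the stronger property that $\mathrm E_\pi[\Delta_\mu(x)\mid\bar\mu]=\delta$ for every $x$. We call them *exactly $\delta$-disparate*. For these beliefs,

$$\Delta_{d_0}(x)=\Delta_{\hat d_-}(x)=\delta\quad\text{for all }x\text{ and }n. \tag{1}$$

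The same is true for any other blind prediction computed from the pooled averages. Disparity beyond $\delta$ is therefore caused by the group-aware assistant.

## 3 Illustration with an average of trees

We first keep the belief from the example in GMS and change only the algorithm. Under the prior, the means $\mu(x,g)\sim\mathcal N(\beta(x)+g\delta,\tau^2)$ are independent across cells. This belief is exactly $\delta$-disparate.

For a partition $\Pi$ of $\mathcal X$, let $P_\Pi$ replace each entry of a vector by the average over its block. This is a regression tree with fixed splits. A *forest* of $T$ such trees predicts

$$\hat f_+(\cdot,g)=A\bar Y_g,\qquad A=\frac1T\sum_{t=1}^T P_{\Pi_t}.$$

Normal updating gives

$$\Delta_{\hat d_+}(x)=\delta-c_x\big(\delta-\Delta_{\hat f_+}(x)\big),\qquad c_x=\kappa\,\frac{A_{xx}}{\sum_{x'}A_{xx'}^2},\qquad \kappa=\frac{\tau^2}{\tau^2+\sigma^2/n}. \tag{2}$$

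The *gain* $c_x$ measures how far the decision-maker moves from her prior disparity toward the machine's. With a gain of one she reaches it. With a gain above two she ends up farther away than she started.

**Remark 1 (Two trees preserve the reversal).** *Every forest has $\kappa\le c_x\le\kappa T$. If $T\le2$ and $0\le\Delta_\mu(x)<\delta$ for all $x$, then $|\mathrm E_\mu[\Delta_{\hat d_+}(x)]|<\delta$ for all $x$ and $n$.*

**Remark 2 (Three trees can overturn it).** *Let $\mathcal X=\{1,\dots,L\}^T$, and let tree $t$ have one leaf for each value of coordinate $t$. Then every gain equals*

$$c=\kappa\,\frac{LT}{L+T-1}.$$

*If the groups are identical, then $\mathrm E_\mu[\Delta_{\hat f_+}(x)]=0$ but $\mathrm E_\mu[\Delta_{\hat d_+}(x)]=(1-c)\delta$. For $T=3$ and $L=5$, this exceeds $\delta$ in absolute value whenever $n\tau^2>14\sigma^2$.*

With ten trees of ten leaves each, the large-sample disparity is about $-4.3\,\delta$. Letting $L$ grow shows that the bound $\kappa T$ is sharp.

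The reason is that the forest dampens variation along each feature, so the decision-maker rationally scales up any surprise in a prediction. But the forest passes a group-wide shift through in full. She cannot tell the two kinds of surprise apart from one number, so she scales up the shift as well.

## 4 Main results

We now allow general beliefs and learners. The relevant property of a learner is a single number.

**Definition (Leaves and error range).** Two points $x,x'$ belong to the same *leaf* in group $g$ if $F(\mu)(x,g)-F(\mu)(x',g)$ does not depend on $\mu$. Let $\mathcal L_g$ be the resulting partition of $\mathcal X$. The mean error on a leaf $B\in\mathcal L_g$ is

$$R_{B,g}(\mu)=\frac1{|B|}\sum_{x\in B}\big(F(\mu)(x,g)-\mu(x,g)\big).$$

The *error range* of the learner is

$$\Gamma=\sum_{g\in\{0,1\}}\sum_{B\in\mathcal L_g}\frac{|B|}{2m}\Big(\sup_\mu R_{B,g}(\mu)-\inf_\mu R_{B,g}(\mu)\Big)\in[0,\infty].$$

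For a fixed tree, these are the usual leaves. For most other learners, they are single points.

**Theorem 1 (Disparity lower bound).** *Suppose Assumptions 1 and 2 hold. For every $\delta>0$ and $0\le\gamma<\Gamma$, there are a compactly supported, exactly $\delta$-disparate prior $\pi$ and a set $E$ of tables with $\pi(E)>0$ such that every $\mu\in E$ has $\Delta_\mu\equiv0$ and*

$$\mathrm P_\mu\big(|\bar\Delta_{\hat d_+}|>\gamma\big)\to1,\qquad\text{while}\qquad\bar\Delta_{\hat d_-}=\bar\Delta_{d_0}=\delta .$$

*In addition:*

1. *If $\gamma>\delta$, then $\mathrm P_\mu(\bar r_{\hat d_+}>\bar r_{\hat d_-})\to1$ for $\mu\in E$.*
2. *If $F$ commutes with exchanging the groups, then $\Delta_{F(\mu)}\equiv0$ on $E$, and $\pi$ can be chosen so that $\mathrm P_\mu(\bar\Delta_{\hat d_+}>\gamma)\to1$ on $E$.*

So whenever $\delta<\Gamma$, including the protected characteristic can make decisions both less equal and less accurate. By the last part, the effect can reinforce the original bias, in contrast to the overcorrection in Section 3.

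The proof lets the decision-maker entertain several alternative tables. Each produces the observed predictions on some cells and is refuted by the predictions on the others. She never sees the refuting prediction at the moment when it would matter. The main step is to show that, if this construction yields only bounded disparities, then it can be carried out independently on each leaf.

The bound cannot be improved.

**Theorem 2 (Matching upper bound).** *Let $\hat f_+(\cdot,g)=\varphi(\bar Y_g)$ for a continuous map $\varphi:\mathbb R^m\to\mathbb R^m$ with $\varphi(v+t\mathbf 1)=\varphi(v)+t\mathbf 1$. Suppose the learner has $L$ leaves per group and $\Gamma<\infty$. Then for every prior with finite first moments and every $n$,*

$$|\bar\Delta_{\hat d_+}-\bar\Delta_{\hat f_+}|\le\Gamma+\xi_n ,$$

*where $\xi_n\ge0$ satisfies $\mathrm E_\pi[\xi_n]\le2\sigma\sqrt{L/(nm)}$, and $\xi_n\to0$ in $\mathrm P_\mu$-probability for $\pi$-almost every $\mu$.*

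For these learners, $\Gamma$ is exactly the worst-case amount of average disparity that a Bayesian reader can add to the machine's in large samples. It is also the threshold for the reversal.

**Corollary 1 (Critical bias).** *Consider a learner of the form in Theorem 2, with $\Gamma\in[0,\infty]$.*

1. *Reversal regime. If $\delta>\Gamma$, then $\mathrm P_\mu(|\bar\Delta_{\hat d_+}|<\bar\Delta_{\hat d_-})\to1$ for every $\delta$-disparate prior and $\pi$-almost every $\mu$ with $\Delta_\mu\equiv0$.*
2. *Amplification regime. If $0<\delta<\Gamma$, then for some exactly $\delta$-disparate prior, $\mathrm P_\mu(\bar\Delta_{\hat d_+}>\bar\Delta_{\hat d_-})\to1$ on a set of such $\mu$ with positive prior probability.*

Table 1 gives examples.

| Learner | $\Gamma$ |
|---|---|
| Cell averages, or averages over a fixed partition within each group | $0$ |
| Soft-thresholding of cell averages toward the group average, at level $\lambda$ | $2\lambda$ |
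| Any linear map of the cell averages that satisfies Assumption 1 and is not in the first row | $\infty$ |

*Table 1: Error ranges for $m\ge2$, with tuning parameters held fixed.*

We can now say how far the theorem of GMS extends. A learner has the *average reversal guarantee* if $\mathrm P_\mu(|\bar\Delta_{\hat d_+}|<\delta)\to1$ for every $\delta>0$, every $\delta$-disparate prior, and $\pi$-almost every $\mu$ with $0\le\Delta_\mu(x)<\delta$ for all $x$. It has the *cellwise guarantee* if the same holds with $\max_x|\Delta_{\hat d_+}(x)|$ in place of $|\bar\Delta_{\hat d_+}|$. The proofs of Theorem 1 and Corollary 1 in GMS establish the cellwise guarantee for cell averages.

**Corollary 2 (Only partition averages).** *Suppose Assumptions 1 and 2 hold.*

1. *If the learner has the average reversal guarantee, then there are partitions $\Pi_0,\Pi_1$ and constant vectors $b_0,b_1$ with $F(\mu)_g=P_{\Pi_g}\mu_g+b_g$ for all $\mu$ and $g$. Conversely, every learner $\hat f_+(\cdot,g)=P_{\Pi_g}\bar Y_g+b_g$ has this guarantee.*
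2. *If the learner has the cellwise guarantee, then $F(\mu)-\mu$ does not depend on $\mu$.*

The priors in Theorem 1 are specially constructed, and they may give the truth little weight. For linear learners fitted within groups, Normal priors with full support suffice, at any sample size.

**Theorem 3 (Arbitrary disparities under Normal beliefs).** *Let $\hat f_+(\cdot,g)=A\bar Y_g$, where $A\mathbf 1=\mathbf 1$ and $A$ is not of the form $P_\Pi$. Fix $n\ge1$, $\delta>0$, and any $c\in\mathbb R$. There is a nondegenerate, exactly $\delta$-disparate Normal prior such that*

$$\mathrm E_\mu[\bar\Delta_{\hat d_+}]=\delta-c\,(\delta-\Delta)$$

*for every $\mu$ whose disparity is a constant $\Delta$.*

This includes tables that depend only on the group, for which every prediction is unbiased.

## 5 Implications

### 5.1 Use of protected characteristics

The case for including a protected characteristic depends on how the algorithm treats the other features. In Section 3, a single tree and a forest of three trees report exactly the same average disparity on every training sample. In large samples, the first removes the decision-maker's bias on average, while the second can increase its magnitude. An audit of the machine's average disparity cannot tell them apart.

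### 5.2 Choice of regularization

Coarse predictions are not the cause of the failure. A fixed tree with two leaves may predict poorly, yet it has $\Gamma=0$. Everyone in a leaf is judged on the same information, and that information reveals the leaf's mean. Ridge regression on cell indicators with a small fixed penalty may predict far better, yet it has $\Gamma=\infty$. A designer who wants both shrinkage and a guarantee over all beliefs can cap the amount of shrinkage, as soft-thresholding does.

## 6 Extensions

### 6.1 Ties

Greedy trees may violate Assumption 2 at tables where two splits tie. Theorem 1 needs convergence only on a set $\mathcal M$ of tables that is closed under group-wise shifts and under exchanging the groups, and that contains the table with $\mu_0=\mu_1=z$ for a dense set of $z$. Leaves and $\Gamma$ are then defined over $\mathcal M$. The proof below uses only such tables.

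### 6.2 Vanishing regularization

If smoothing vanishes as $n$ grows, so that $F(\mu)=\mu$, then Theorem 1 gives no bound. Section 3 and Theorem 3 still apply to linear learners at each fixed $n$. We do not determine the worst case for general nonlinear learners at a fixed sample size.

### 6.3 Other designs and information

We do not cover learners without free group intercepts, unbalanced designs, or decision-makers who pool predictions across instances. The values of $\Gamma$ also use the fact that means are unrestricted real numbers, as in GMS. With bounded means, the sharp bound would be different.

## 7 Related literature

The model, the notion of $\delta$-disparate beliefs, and the argument behind (1) are due to GMS. Our contribution is to vary the learner. Nyberg et al. (2026) also study a Bayesian who learns about a population from one prediction. They make the update tractable for linear regression and show in simulations that one misaligned prior can make assistance harmful. We give worst-case bounds on disparity over a general class of learners and identify which learners are safe.

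The overreaction in Section 3 is the signal-confusion mechanism of Lucas (1972). Bergemann, Heumann, and Morris (2015) show, in a symmetric Normal model, that signals which confound individual and aggregate shocks maximize aggregate volatility. Our example shows that forests generate such signals. Theorem 1 addresses a different question, since it takes an arbitrary, possibly nonlinear learner as given and finds the worst belief.

Several articles prove limits for human–algorithm systems. Morgan and Pass (2019) show that fairness of a classifier can conflict with fairness of the decisions based on it. Ge, Bastani, and Bastani (2023) characterize advice that never reduces fairness under any pattern of compliance, for a known human policy. Peng, Garg, and Kleinberg (2024) show that essentially only deferring to one fixed agent combines calibrated predictions reliably. These results do not concern how a Bayesian inverts a training algorithm.

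The device of confusing one state with a different alternative for each observer appears in Peng, Garg, and Kleinberg (2024) and earlier in Dubins and Pitman (1980). Lemma 2 adapts it to signals that are fixed by the learner and to priors that must be exactly $\delta$-disparate. The idea of capping shrinkage to control a worst case goes back to Efron and Morris (1971).

## 8 Conclusion

The disparity reversal holds for very general beliefs, but for few algorithms. Among convergent learners with free group intercepts, and with balanced data, a guarantee for all biased beliefs requires a fixed partition average in the limit. For other learners, the error range $\Gamma$ bounds the worst-case disparity from below, and it is the exact worst case when one continuous rule is applied to each group's cell averages.

---

# Appendix

## A Calculations for the example

### A.1 Decisions under Normal beliefs

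Let $\mu_g\sim\mathcal N(\beta+g\delta\mathbf 1,\Sigma)$ independently across $g$, and let $\hat f_+(\cdot,g)=A\bar Y_g$ with $A\mathbf 1=\mathbf 1$. The vectors $\mu_1-\mu_0$ and $\mu_1+\mu_0$ are jointly Normal and uncorrelated, so this belief is exactly $\delta$-disparate. Normal updating gives

$$\hat d_+(x,g)=\beta(x)+g\delta+c_x\big(\hat f_+(x,g)-(A\beta)(x)-g\delta\big),\qquad c_x=\frac{(A\Sigma)_{xx}}{\big(A(\Sigma+\frac{\sigma^2}{n}I)A^\top\big)_{xx}}. \tag{3}$$

Subtracting across groups gives the first equation in (2), for any $\Sigma$. Setting $\Sigma=\tau^2I$ gives the second.

### A.2 Proofs of the remarks

*Proof of Remark 1.* Let $B_t$ be the block of $\Pi_t$ that contains $x$. Row $x$ of $A$ is $T^{-1}\sum_t\mathbf 1_{B_t}/|B_t|$. Its entries lie in $[0,A_{xx}]$ and sum to one, so $\sum_{x'}A_{xx'}^2\le A_{xx}$. Dropping nonnegative cross terms gives

$$\sum_{x'}A_{xx'}^2\ge T^{-2}\sum_t|B_t|^{-1}=A_{xx}/T .$$

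Hence $\kappa\le c_x\le\kappa T$.

If $T\le2$, then $0<c_x<2$ because $0<\kappa<1$. Also, $\delta-\mathrm E_\mu[\Delta_{\hat f_+}(x)]$ is a weighted average of numbers in $(0,\delta]$. The claim follows from (2). ∎

*Proof of Remark 2.* Each block has $m/L$ points, and blocks of different trees share $m/L^2$ points. Thus $A_{xx}=L/m$ and

$$\sum_{x'}A_{xx'}^2=\frac1{T^2}\Big(T\,\frac Lm+T(T-1)\,\frac1m\Big)=\frac{L+T-1}{Tm}.$$

This gives $c$, and (2) gives the expected disparity. For $T=3$ and $L=5$ we have $c=15\kappa/7$, which exceeds two exactly when $n\tau^2>14\sigma^2$. ∎

## B Proofs of the main results

We write $i$ for a cell, $\mathbf 1^g$ for the indicator table of group $g$, and $y^{\leftrightarrow}$ for the table $y$ with the groups exchanged. For $z\in\mathbb R^m$, the table that equals $z$ in both groups is $[z]$. Assumption 1 implies

$$F(y+t\mathbf 1^g)=F(y)+t\mathbf 1^g. \tag{4}$$

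By Assumption 1, each prediction is the average of all training errors plus a variable independent of that average. It therefore has a positive Lebesgue density under every $\mu$. So the choice of a version of the posterior mean does not affect any of our statements.

### B.1 Two lemmas

**Lemma 1 (Vanishing noise).** *Let $\varepsilon_n$ be the average training error over a fixed nonempty set of cells, and let $s_n$ be any statistic of the training data. Then $\mathrm E_\pi[\varepsilon_n\mid s_n]\to0$ in $\mathrm P_\mu$-probability for $\pi$-almost every $\mu$.*

*Proof.* Let $U_n=\mathrm E_\pi[\varepsilon_n\mid s_n]$. By Jensen's inequality, $\mathrm E_\pi[U_n^4]\le3\sigma^4/n^2$, which is summable. By Tonelli's theorem, $\sum_n\mathrm E_\mu[U_n^4]<\infty$ for $\pi$-almost every $\mu$. ∎

Fix $z\in\mathbb R^m$. A table $y$ *matches* at cell $i$ if $F(y)(i)=F([z])(i)$. Suppose that $y^1,\dots,y^k$ are tables, at most one of which matches at any cell. Define

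$$d^*(i)=\begin{cases}y^j(i)&\text{if }y^j\text{ matches at }i,\\ [z](i)&\text{if no }y^j\text{ matches at }i.\end{cases}$$

We call any table of this form a *target at $z$*.

**Lemma 2 (Targets are attainable).** *Let $d^*$ be a target at $z$, and let $\delta,\alpha>0$. There are a compactly supported, exactly $\delta$-disparate prior $\pi$ and a set $E\subset\{[z]+t\mathbf 1:t\in\mathbb R\}$ with $\pi(E)>0$ such that, for all $\mu\in E$,*

$$\mathrm P_\mu\big(\max_i|\hat d_+(i)-d^*(i)|\le\alpha\big)\to1 .$$

*Proof.* *The prior.* Put $y^0=[z]$ and $u=\mathbf 1^1-\mathbf 1^0$. For $j=0,\dots,k$, define

$$y^{j,\pm}=(y^j)^{\leftrightarrow}+(\delta\pm M)u .$$

By (4), we can take $M$ so large that no $y^{j,\pm}$ matches at any cell. We call the $3(k+1)$ labeled tables $y^j,y^{j,+},y^{j,-}$ *scenarios*. Let $C$ bound the absolute values of their entries.

Choose $h\in(0,\alpha/2)$ such that $2h$ is smaller than every nonzero value of $|F(w)(i)-F(y^0)(i)|$, over scenarios $w$ and cells $i$. Choose $\eta\in(0,1)$ so small that

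$$\theta:=\frac{\eta}{\eta+(1-\eta)/k}\quad\text{satisfies}\quad 2C\theta<\alpha/2 .$$

Draw $J=0$ with probability $\eta$, and each $J=j\ge1$ with probability $(1-\eta)/k$. Given $J$, let $W$ be $y^J$, $y^{J,+}$, or $y^{J,-}$ with probabilities $\frac12,\frac14,\frac14$. Independently draw $V$ with density $\psi(t)=(h-|t|)_+/h^2$. Let $\pi$ be the law of $\mu=W+V\mathbf 1$.

*The bias.* The three scenarios with index $j$ have the same pooled means, so $\bar\mu$ is a function of $(J,V)$. Their disparities at $x$ are $\Delta_{y^j}(x)$ and $-\Delta_{y^j}(x)+2\delta\pm2M$, with weighted mean $\delta$. Thus $\mathrm E[\Delta_\mu(x)\mid J,V]=\delta$. By iterated expectations, $\pi$ is exactly $\delta$-disparate.

*The posterior.* Fix a cell $i$. Given scenario $w$, Assumption 1 gives $\hat f_+(i)=V+Z_n$, where $Z_n$ is independent of $V$ and is distributed as the prediction under $\mathrm P_w$. The conditional density of the prediction is therefore $\mathrm E[\psi(s-Z_n)]$. Since $\psi$ is bounded and Lipschitz, Assumption 2 implies that this density converges to $\psi(s-F(w)(i))$, uniformly in $s$.

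Consider the window $|s-F(y^0)(i)|\le h/2$. On it, the limiting density is zero for every scenario that does not match at $i$. For the matching scenarios, the limiting densities are equal to each other and at least $1/(2h)$. There are two cases.

- If no $y^j$ with $j\ge1$ matches at $i$, the posterior probability of $y^0$ tends to one.
- If $y^j$ matches at $i$, the only matching scenarios are $y^0$ and $y^j$. The posterior probability of $y^j$ tends to $1-\theta$.

Both limits are uniform on the window. Since $|V|\le h$, the posterior mean is within $h+2C\theta+o(1)$ of $d^*(i)$ on the window. This is less than $\alpha$ for large $n$.

*The truth.* Let $E=\{y^0+t\mathbf 1:|t|\le h/4\}$, which has positive prior probability. Under $\mu=y^0+t\mathbf 1\in E$, each prediction converges to $F(y^0)(i)+t$. So all predictions lie in their windows with probability tending to one. ∎

### B.2 Proof of Theorem 1

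Let $\Lambda$ be the supremum of $|\bar\Delta_{d^*}|$ over all $z$ and all targets $d^*$ at $z$. Steps 1–3 show that $\Lambda\ge\Gamma$. In these steps we may assume $\Lambda<\infty$.

*Step 1: Differences of predictions are close to block averages.* For a vector $z$, a table $y$, and a group $g$, let $\Pi_g(z,y)$ be the partition of $\mathcal X$ into level sets of the vector $F([z])_g-F(y)_g$. Let $B$ be one of its blocks, with level $t_B$. By (4), the table

$$y+t_B\mathbf 1^g+t'\mathbf 1^{1-g} \tag{5}$$

matches exactly on $B\times\{g\}$, provided $t'$ avoids finitely many values. The target defined by this single table has

$$|\bar\Delta_{d^*}|=\frac1m\Big|\sum_{x\in B}\big(y(x,g)+t_B-z(x)\big)\Big|\le\Lambda .$$

So $t_B$ is within $m\Lambda$ of the average of $z-y_g$ over $B$. This holds for every block, and hence

$$\big\|F([z])_g-F(y)_g-P_{\Pi_g(z,y)}(z-y_g)\big\|_\infty\le m\Lambda . \tag{6}$$

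*Step 2: For suitable $z$, the blocks are the leaves.* The maps $P_\Pi$ are finitely many distinct linear maps. We can therefore choose $z^*$ such that the vectors $P_\Pi z^*$ are pairwise distinct. For $\ell=1,2,\dots$, take any $z_\ell$ with $\|z_\ell-\ell z^*\|_\infty\le1$. Fix a reference table $y^\circ$. Pass to a subsequence along which $\Pi_g(z_\ell,y^\circ)$ equals a fixed partition $\Pi_g$, for both $g$.

Now fix any table $y$. Subtracting (6) for $y$ from (6) for $y^\circ$ shows that

$$\big(P_{\Pi_g(z_\ell,y)}-P_{\Pi_g}\big)z_\ell$$

is bounded in $\ell$. For each $\Pi\ne\Pi_g$, however, $\|(P_\Pi-P_{\Pi_g})z_\ell\|_\infty\to\infty$. Therefore

$$\Pi_g(z_\ell,y)=\Pi_g\quad\text{for all large }\ell\text{ in the subsequence}, \tag{7}$$

where the threshold may depend on $y$.

For such $\ell$, both $F([z_\ell])_g-F(y)_g$ and $F([z_\ell])_g-F(y^\circ)_g$ are constant on the blocks of $\Pi_g$. So is $F(y)_g-F(y^\circ)_g$. Since $y$ was arbitrary, each block lies within a leaf. Conversely, $F([z_\ell])_g-F(y^\circ)_g$ is constant on each leaf, so each leaf lies within a block. Hence $\Pi_g=\mathcal L_g$.

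*Step 3: Each leaf can be treated separately.* Choose an arbitrary table $y^{B,g}$ for each group $g$ and each leaf $B\in\mathcal L_g$. Take $z=z_\ell$ with $\ell$ so large that (7) holds for all of these finitely many tables. Shift each $y^{B,g}$ as in (5), so that it matches exactly on $B\times\{g\}$. The shifted tables define a target with

$$d^*(x,g)=y^{B,g}(x,g)+F([z])(x,g)-F(y^{B,g})(x,g)\qquad\text{for }x\in B .$$

The average of $d^*(x,g)$ over $B$ is the average of $F([z])(x,g)$ over $B$, minus $R_{B,g}(y^{B,g})$. Thus

$$\bar\Delta_{d^*}=\bar\Delta_{F([z])}-\sum_{B\in\mathcal L_1}\frac{|B|}mR_{B,1}(y^{B,1})+\sum_{B\in\mathcal L_0}\frac{|B|}mR_{B,0}(y^{B,0}).$$

Apply this to two families of tables, using one $\ell$ that is large enough for both. The first term cancels in the difference, and the difference is at most $2\Lambda$. The tables can be chosen freely for each leaf, so the supremum of the difference over all pairs of families is

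$$\sum_g\sum_{B\in\mathcal L_g}\frac{|B|}m\big(\sup R_{B,g}-\inf R_{B,g}\big)=2\Gamma .$$

Hence $\Lambda\ge\Gamma$.

*Step 4: Disparity and risk.* Since $\gamma<\Gamma\le\Lambda$, some target has $|\bar\Delta_{d^*}|>\gamma$. Apply Lemma 2 with $2\alpha<|\bar\Delta_{d^*}|-\gamma$. Together with (1), this proves the main claim.

For part 1, the inequality $(a^2+b^2)/2\ge(a-b)^2/4$ and Jensen's inequality give $\bar r_{\hat d_+}\ge\sigma^2+\bar\Delta_{\hat d_+}^2/4$ whenever $\Delta_\mu\equiv0$. By (1),

$$\hat d_-(x,g)=\mathrm E_\pi[\bar\mu(x)\mid\hat f_-(x)]+(g-\tfrac12)\delta .$$

Writing $\hat f_-(x)=\bar\mu(x)+\varepsilon_n$, the first term is $\bar\mu(x)+\varepsilon_n-\mathrm E_\pi[\varepsilon_n\mid\hat f_-(x)]$. By Lemma 1, it converges to $\bar\mu(x)$ outside a $\pi$-null set, which we remove from $E$. On $E$ we then have $\bar r_{\hat d_-}\to\sigma^2+\delta^2/4<\sigma^2+\gamma^2/4$ in probability.

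For part 2, symmetry gives $F([z])^{\leftrightarrow}=F([z])$, so the limiting predictions have no disparity on $E$. Exchanging the groups in every $y^j$ turns the target $d^*$ into the target $(d^*)^{\leftrightarrow}$, whose average disparity has the opposite sign. We may therefore take $\bar\Delta_{d^*}>\gamma$. ∎

### B.3 Proof of Theorem 2

By continuity, $F(\mu)_g=\varphi(\mu_g)$. Both groups have the same leaves, and $R_{B,g}(\mu)=R_B(\mu_g)$ for one bounded function $R_B$ per leaf. Hence $\Gamma=\sum_B\frac{|B|}m(\sup R_B-\inf R_B)$.

Let $s_{B,g}$, $\mu_{B,g}$, and $\varepsilon_{B,g}$ be the averages over $B\times\{g\}$ of the predictions, the true means, and the training errors. Then

$$s_{B,g}=\mu_{B,g}+\varepsilon_{B,g}+R_B(\bar Y_g).$$

Predictions within a leaf differ by known constants, so each carries the same information as $s_{B,g}$. Therefore

$$\frac1{|B|}\sum_{x\in B}\hat d_+(x,g)=\mathrm E_\pi[\mu_{B,g}\mid s_{B,g}]=s_{B,g}-\mathrm E_\pi[R_B(\bar Y_g)\mid s_{B,g}]-\mathrm E_\pi[\varepsilon_{B,g}\mid s_{B,g}]. \tag{8}$$

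For both groups, the conditional expectation of $R_B$ lies in $[\inf R_B,\sup R_B]$. Subtracting (8) across groups and averaging over leaves gives the claimed bound, with

$$\xi_n=\sum_{g}\sum_B\frac{|B|}m\,\big|\mathrm E_\pi[\varepsilon_{B,g}\mid s_{B,g}]\big| .$$

Lemma 1 gives the convergence of $\xi_n$. By the Jensen and Cauchy–Schwarz inequalities,

$$\mathrm E_\pi[\xi_n]\le2\sum_B\frac{|B|}m\cdot\frac{\sigma}{\sqrt{n|B|}}\le2\sigma\sqrt{\frac L{nm}}.\qquad∎$$

### B.4 Proofs of the corollaries and of Table 1

*Proof of Corollary 1.* If $\Delta_\mu\equiv0$, then $\bar\Delta_{\hat f_+}\to0$ in probability by continuity. Part 1 follows from Theorem 2 and $\bar\Delta_{\hat d_-}\ge\delta$. Part 2 follows from part 2 of Theorem 1 with $\delta<\gamma<\Gamma$. ∎

*Proof of Corollary 2.* If $\Gamma>0$, then Theorem 1 with $0<\delta<\gamma<\Gamma$ contradicts the average guarantee. So $\Gamma=0$, and every $R_{B,g}$ is constant. Limiting predictions within a leaf differ by constants, so $F(\mu)_g=P_{\mathcal L_g}\mu_g+b_g$.

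Conversely, for a partition average with offsets, (8) holds in each group with that group's blocks and a constant $R_B$. By Lemma 1, $\bar\Delta_{\hat d_+}\to\bar\Delta_\mu$ in probability for $\pi$-almost every $\mu$. This gives the guarantee.

For part 2, the cellwise guarantee implies the average guarantee, so $F$ has the form just derived. Suppose a leaf in group $g$ contains two points $x\ne x'$. Obtain $y^1$ from $[0]$ by adding one at $(x,g)$ and subtracting one at $(x',g)$. This table matches at every cell, so it is itself a target at $0$, and $|\Delta_{y^1}(x)|=1$. Lemma 2 with $\delta=\alpha=1/4$ contradicts the cellwise guarantee. Hence all leaves are single points. ∎

*Table 1.* Partition averages have $R_{B,g}\equiv0$.

Soft-thresholding is the map $\varphi(v)(x)=v(x)-\operatorname{clip}_\lambda(v(x)-\bar v)$, where $\bar v$ is the average of $v$ and $\operatorname{clip}_\lambda$ truncates to $[-\lambda,\lambda]$. Its leaves are single points, and the error on each ranges over exactly $[-\lambda,\lambda]$. So $\Gamma=2\lambda$.

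For a linear learner, each $R_{B,g}$ is linear and hence either zero or unbounded. If all of them are zero, the learner is a partition average, as in the proof of Corollary 2. Otherwise $\Gamma=\infty$. ∎

### B.5 Proof of Theorem 3

Use the prior from Appendix A.1. If $\Delta_\mu\equiv\Delta$, then $A\mathbf 1=\mathbf 1$ gives $\mathrm E_\mu[\Delta_{\hat f_+}(x)]=\Delta$. By (3),

$$\mathrm E_\mu[\bar\Delta_{\hat d_+}]=\delta-\bar c(\Sigma)(\delta-\Delta),\qquad \bar c(\Sigma)=\frac1m\sum_xc_x .$$

The function $\bar c$ is continuous on the convex set of positive definite matrices. It suffices to show that it is unbounded above and below.

Partition $\mathcal X$ into classes $B$ of points with the same row $a_B$ of $A$. If $a_B\cdot v\ne0$ for all $B$, then (3) gives

$$\lim_{K\to\infty}\bar c(I+Kvv^\top)=Q(v):=\frac1m\sum_B\frac{\mathbf 1_B\cdot v}{a_B\cdot v}.$$

Rows sum to one, so distinct rows are not proportional. Moreover, some $a_{B^*}$ is not proportional to $\mathbf 1_{B^*}$, since otherwise $a_B=\mathbf 1_B/|B|$ for every $B$ and $A$ would be a partition average.

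The linear forms given by $\mathbf 1_{B^*}$ and by $a_B$ for $B\ne B^*$ are thus not identically zero on the hyperplane $a_{B^*}\cdot v=0$. Choose $v^\circ$ in this hyperplane at which none of them vanishes. Along $v=v^\circ+t\mathbf 1$, the fraction for $B^*$ equals $(\mathbf 1_{B^*}\cdot v^\circ)/t+|B^*|$, while the other fractions stay bounded as $t\to0$. Letting $t$ approach zero from either side shows that $Q$ is unbounded in both directions. The same therefore holds for $\bar c$. ∎
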